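\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rk}{\mathrm{rk}}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{The dimension of the set of ultra valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lehmann remarked that the ultra valuations on $n$ items form a set of measure zero.
This paper determines how far that remark can be improved.
The set of ultra valuations has dimension $(1+o(1))Z(n)$, where $Z(n)$ is the largest size
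of a binary code of length $n$ that corrects one asymmetric error.
The same holds for substitutes valuations.
The dimension therefore lies between $2^n/(n+1)$ and $(2+o(1))2^n/n$,
and the remaining factor of two is exactly that of the coding problem.
The method also applies to valuated matroids that are finite on all $k$-subsets of an $n$-set,
i.e., to the Dressian.
Its dimension is asymptotic to the largest size of a code of length $n$, constant weight $k$
and distance $4$ if and only if both $k$ and $n-k$ tend to infinity.
If $k$ tends to infinity and $k=o(n)$, this dimension is $(1+o(1))\binom{n}{k}/n$.
\end{abstract}

\section{Introduction} \label{sec:intro}
The size of the family of substitutes valuations, and of its close relatives, has been
measured both in the theory of combinatorial auctions and in tropical geometry.
The two literatures arrived at lower bounds by the same kind of example.
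This paper shows that this kind of example is, to first order, the best there is.

Lehmann~\cite{Lehmann} defined ultra valuations by an exchange property and identified them
with the well-layered maps of Dress and Terhalle~\cite{DT}.
They include the substitutes valuations but may exhibit complementarities.
In his Section~9, following an argument of Lehmann, Lehmann and Nisan~\cite{LLN},
he notes that they are confined to three hyperplanes of the $2^n$-dimensional space of
valuations, and so have measure zero.
This provides one linear equation for each ultra valuation, and one would like to know how many
there really are.
The ultra valuations form a finite union of polyhedral cones.
The question is that of the largest dimension $D(n)$ of such a cone, i.e.,
of the number of real parameters that can be varied freely in an ultra valuation.

On the side of auctions, Hajek~\cite{Hajek} built his {\em speckled} substitutes valuations
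by perturbing a concave valuation independently on the words of an error-correcting code.
They give a lower bound of about $2^{n-1}/n$.

On the side of tropical geometry, the restriction of an ultra valuation to the bundles of
size $k$ is a valuated matroid~\cite{DW}, and the whole valuation is a valuated flag
matroid~\cite{BEZ}.
The valuated matroids that are finite on all $k$-subsets form the {\em Dressian} of
Herrmann, Jensen, Joswig and Sturmfels~\cite{HJJS}. We denote its dimension by $D(n,k)$.
Codes of constant weight, in the guise of sparse paving matroids, give
$D(n,k) \geq \binom{n}{k}/n$, see Joswig and Schr\"oter~\cite{JS}.
The closest earlier work is that of Pendavingh~\cite{Pendavingh}, who proved
\[
D(n,k) \: \leq \: \frac{3}{n-k+3}\binom{n}{k} \qquad (k \geq 3)
\]
as part of a bound for the Dressians of arbitrary matroids.
Summing over $k$ gives $D(n) \leq (6+o(1))2^n/n$.
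These results settle the order of magnitude.
They leave open whether more elaborate valuations can have a constant factor more free
parameters than those obtained from codes.

We show that they cannot.
Let $Z(n)$ be the largest number of bundles no two of which differ by adding an item,
dropping an item or swapping one item for another.
Such families are the codes that correct one asymmetric error~\cite{VT,Klove}.
Our main result is
\[
Z(n) \: \leq \: D(n) \: \leq \: \left( 1 + O\left(\sqrt{\frac{\log n}{n}}\right) \right) Z(n),
\]
and $D(n)$ is also the dimension of the set of substitutes valuations.
The first inequality is a slight extension of Hajek's construction.
The second is the main contribution.
The numerical constant is not determined here:
$Z(n)$ lies between $2^n/(n+1)$ and $2^{n+1}/(n+1)$ and, to our knowledge, its asymptotic
value is an open problem of coding theory.

For the Dressian, let $A(n,k)$ be the largest size of such a code made of bundles of size $k$.
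We show that $D(n,k)/A(n,k)$ tends to $1$ if and only if both $k$ and $n-k$ tend to infinity.
In this range Pendavingh's constant $3$ may be replaced by $1+o(1)$,
and $1$ is optimal when $k = o(n)$.
The result is a counterpart, for dimension, of the theorem of Pendavingh and
van der Pol~\cite{PvdP} that sparse paving matroids account asymptotically for the logarithm of
the number of matroids.

\section{Basic notions and notations} \label{sec:basic}
The items are $\Omega = \{1,\ldots,n\}$, a bundle is a subset of $\Omega$, and a valuation is
any function $v : 2^{\Omega} \rightarrow \mathbb{R}$.
As in~\cite{Lehmann}, we write $S+x$ only for $x \notin S$ and $S-x$ only for $x \in S$.
The $k$-{\em slice} is the family of all bundles of size $k$.

A valuation is {\em ultra} if, whenever $|A| \leq |B|$ and $x \in A-B$, some $y \in B-A$
satisfies
\[
{\bf Exchange} \qquad v(A)+v(B) \: \leq \: v(A-x+y)+v(B-y+x).
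\]

\begin{definition} \label{def:code}
Two distinct bundles $S$, $S'$ are {\em adjacent} if $|S-S'| \leq 1$ and $|S'-S| \leq 1$.
A {\em code} is a family of bundles no two of which are adjacent.
The largest size of a code is $Z(n)$, and the largest size of a code contained in the $k$-slice
is $A(n,k)$.
\end{definition}
The number $A(n,k)$ is usually written $A(n,4,k)$.
The following bounds are classical, and their proofs are recalled in Appendix~\ref{app:codes}.
For $n \geq 0$, and for $1 \leq k \leq n$,
\begin{equation} \label{eq:codes}
\frac{2^n}{n+1} \: \leq \: Z(n) \: \leq \: \frac{2^{n+1}}{n+1},
\qquad
\frac{1}{n}\binom{n}{k} \: \leq \: A(n,k) \: \leq \: \frac{1}{k}\binom{n}{k-1}.
\end{equation}

Let $M$ be a linear space of functions on bundles, and let $\cF$ be a family of bundles.
The {\em rank} $\rk_M(\cF)$ is the dimension of the space of restrictions to $\cF$ of the
members of $M$.
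It is also the largest number of bundles $S \in \cF$ whose functionals $f \mapsto f(S)$
are linearly independent on $M$.
We call such a largest subfamily a {\em basis} of $\cF$ for $M$.
A member of $M$ that vanishes on a basis of $\cF$ vanishes on all of $\cF$.
The members of $M$ that vanish on $\cF$ form a subspace of dimension $\dim M - \rk_M(\cF)$.
The rank of a union is at most the sum of the ranks.

\section{Plan of this paper} \label{sec:plan}
Section~\ref{sec:triads} turns the question into one of linear algebra.
Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:adjacent} contains the local observation on which all our upper bounds rest.
Section~\ref{sec:first} derives from it a first upper bound, of the right order of magnitude.
Section~\ref{sec:main} applies the first bound to a small portion of the bundles
and the local observation to the rest, and obtains the main theorem.
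Section~\ref{sec:sub} deals with substitutes valuations.
Section~\ref{sec:slice} treats the Dressian when $k$ and $n-k$ are large, and
Section~\ref{sec:example} gives an example that beats codes when $k$ is fixed.
Section~\ref{sec:conclusion} lists open questions.
Two appendices contain the elementary estimates.

\section{Triads and deformations} \label{sec:triads}
\begin{definition} \label{def:triad}
Let $I$ be a bundle.
For distinct items $x,y,z$ outside $I$, the three pairs of bundles
\[
\{I+x+y,\, I+z\}, \quad \{I+x+z,\, I+y\}, \quad \{I+y+z,\, I+x\}
\]
form a {\em triad of the first kind}.
For distinct items $w,x,y,z$ outside $I$, the three pairs
\[
\{I+w+x,\, I+y+z\}, \quad \{I+w+y,\, I+x+z\}, \quad \{I+w+z,\, I+x+y\}
\]
form a {\em triad of the second kind}.
The {\em sum} of a function on a pair is the sum of its values on the two bundles.
\end{definition}

We shall treat valuations and valuated matroids together.
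A {\em domain} $\cD$ is either $2^{\Omega}$ or a slice.
A function $v : \cD \rightarrow \mathbb{R}$ is {\em admissible} if, in every triad contained
in $\cD$, the largest of the three sums of $v$ is attained at least twice.
A slice contains only triads of the second kind, and the admissible functions on the $k$-slice
are, by definition, the points of the Dressian.
We do not divide by additive functions, as is often done. Doing so would lower $D(n,k)$ by
at most $n$.

\begin{lemma} \label{le:admissible}
A valuation is ultra iff it is admissible on $2^{\Omega}$.
\end{lemma}
\begin{proof}
The condition on triads of the first kind is the property called {\bf RGP} in~\cite{Lehmann},
and Theorem~2 there states that it is equivalent to {\bf Exchange}.
For a triad of the second kind, {\bf Exchange} applied to the two bundles of a pair
shows that the sum on this pair is at most the sum on one of the other two pairs.
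\end{proof}

The {\em type} of an admissible function records, for every triad, which of the three pairs
have the largest sum.
The next definition attaches a linear space to each type, as is usual in the study of
Dressians (see~\cite{Pendavingh}).

\begin{definition} \label{def:deformation}
Let $v$ be admissible on $\cD$.
A function $f : \cD \rightarrow \mathbb{R}$ is a {\em deformation} of $v$ if,
whenever two pairs of a triad both have the largest sum for $v$,
the sums of $f$ on these two pairs are equal.
The deformations of $v$ form a linear space $L(v)$.
\end{definition}

\begin{lemma} \label{le:dimension}
The dimension of the set of admissible functions on $\cD$ is the maximum of $\dim L(v)$
over all admissible $v$.
\end{lemma}
\begin{proof}
There are finitely many types, and every function of the type of $v$ lies in $L(v)$.
Conversely, if $f \in L(v)$ is small enough, then adding $f$ to $v$ keeps the largest sums of each
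triad equal and keeps a strictly smaller sum strictly smaller.
So $v+f$ is admissible and has the type of $v$.
\end{proof}

Given $X \subseteq P \subseteq \Omega$, the family
$\cB_X = \{ S \in \cD : S \cap P = X \}$ will be called a {\em block} of $P$.

\begin{lemma} \label{le:block}
Let $v$ be admissible on $\cD$ and let $\cB_X$ be a non-empty block of $P$.
The rank of $\cB_X$ for $L(v)$ is at most $D(n-|P|)$ if $\cD = 2^{\Omega}$,
and at most $D(n-|P|,\, k-|X|)$ if $\cD$ is the $k$-slice.
\end{lemma}
\begin{proof}
Put $v'(Y) = v(X \cup Y)$ for $Y \subseteq \Omega - P$ such that $X \cup Y \in \cD$.
Adding $X$ to the six bundles of a triad on $\Omega-P$ gives a triad on $\Omega$.
Hence $v'$ is admissible, and the restriction to $\cB_X$ of any deformation of $v$
gives a deformation of $v'$.
Lemma~\ref{le:dimension} concludes.
\end{proof}

\section{Ultra valuations from codes} \label{sec:lower}
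The idea of the following construction is that of~\cite{Hajek} and~\cite{JS}.
We note only that Definition~\ref{def:code} is what it requires when all slices are used.

\begin{theorem} \label{the:lower}
If $\cC \subseteq \cD$ is a code, any function that is non-positive on $\cC$ and zero elsewhere
is admissible.
Therefore $D(n) \geq Z(n)$ and $D(n,k) \geq A(n,k)$.
\end{theorem}
\begin{proof}
By inspection of Definition~\ref{def:triad}, two bundles that belong to different pairs of a triad
are adjacent.
So $\cC$ meets at most one of the three pairs.
Two of the sums are then zero and the third is at most zero.
\end{proof}

\section{Adjacent bundles} \label{sec:adjacent}
We now look for a converse: circumstances in which free parameters must sit on a code.

\begin{definition} \label{def:companions}
Let $S$, $S'$ be adjacent, $d \in S \cap S'$ and $a \notin S \cup S'$.
The {\em companions} of $S$, $S'$ through $a$, $d$ are the four bundles
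\[
S-d+a, \qquad S'-d+a, \qquad (S \cap S')+a, \qquad (S \cup S')-d.
\]
\end{definition}
If $S$ and $S'$ lie in the same slice, so do their companions.

\begin{lemma} \label{le:local}
Let $v$ be admissible on $\cD$, let $M$ be a subspace of $L(v)$ and let $\cF \subseteq \cD$.
Assume that for any two adjacent bundles of $\cF$ there are items $a$, $d$ such that
all members of $M$ vanish on the four companions through $a$, $d$.
Then every basis of $\cF$ for $M$ is a code.
\end{lemma}
\begin{proof}
Let $S, S' \in \cF$ be adjacent, let $a$, $d$ be as assumed and put $I = (S \cap S')-d$.
The three pairs
\[
\{S,\: S'-d+a\}, \qquad \{S',\: S-d+a\}, \qquad \{(S \cap S')+a,\: (S \cup S')-d\}
\]
form a triad.
Indeed, if $S = I+d+c$ and $S' = I+d+b$, they form the triad of the second kind
on $I$ and $a,b,c,d$.
Otherwise we may assume by symmetry that $S = I+d+c$ and $S' = I+d$,
and they form the triad of the first kind on $I$ and $a,c,d$.

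For $f \in M$ the three sums are $f(S)$, $f(S')$ and $0$.
Two of the pairs have the largest sum for $v$, and which two does not depend on $f$.
Hence one of the equations
\[
f(S) = f(S'), \qquad f(S) = 0, \qquad f(S') = 0
\]
holds on all of $M$.
In each case the functionals of $S$ and $S'$ are linearly dependent on $M$,
so no basis contains both bundles.
\end{proof}

\section{A first upper bound} \label{sec:first}
The order of the items can be used to arrange the bundles so that companions always come earlier.
Call the bundles $\{1,\ldots,j\}$, for $0 \leq j \leq n$, {\em initial}.
If a bundle is not initial, the smallest item $a$ it omits is smaller than the largest item $d$
it contains.
Let $\cF_{a,d}$ be the family of bundles of $\cD$ with these two parameters.
Its members have the form
\[
\{1,\ldots,a-1\} \cup Y \cup \{d\}, \qquad Y \subseteq \{a+1,\ldots,d-1\},
\]
and two of them are adjacent iff the corresponding sets $Y$ are.

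\begin{lemma} \label{le:first}
With $Z(0) = 1$, and $A(m,j) = 0$ unless $0 \leq j \leq m$, we have
\[
D(n) \: \leq \: n+1 + \sum_{1 \leq a < d \leq n} Z(d-a-1),
\]
\[
D(n,k) \: \leq \: 1 + \sum_{1 \leq a < d \leq n} A(d-a-1,\, k-a).
\]
\end{lemma}
\begin{proof}
List the initial bundles of $\cD$ first.
Then list the families $\cF_{a,d}$ by increasing $d$ and, for equal $d$, by decreasing $a$.

Let $S, S' \in \cF_{a,d}$ be adjacent.
Both contain $d$ and both omit $a$, so they have companions through $a$, $d$.
The companions $S-d+a$, $S'-d+a$ and $(S \cup S')-d$ contain only items smaller than $d$.
The companion $(S \cap S')+a$ has largest item $d$ and contains $1,\ldots,a$.
So each of the four is initial or belongs to a family listed before $\cF_{a,d}$.

Let $v$ be admissible and let $M_{a,d}$ be the space of its deformations that vanish on
everything listed before $\cF_{a,d}$.
By Lemma~\ref{le:local}, the rank of $\cF_{a,d}$ for $M_{a,d}$ is at most the size of the largest
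code in $\cF_{a,d}$.
Now start from $L(v)$ and require, in the order of the list, that the deformation vanish on each
family.
The initial bundles lower the dimension by at most their number, $\cF_{a,d}$ lowers it by the
rank just bounded, and at the end only the zero function is left.
\end{proof}

The sums are estimated in Appendix~\ref{app:sums}, with the following outcome.

\begin{corollary} \label{cor:first}
Let $\eta_k = \frac{1}{k-1}\sum_{j=1}^{k-1} \frac{1}{j}$. Then
\begin{align}
D(n) \: & \leq \: \frac{10 \cdot 2^n}{n} && (n \geq 1), \label{eq:crude} \\
D(n,k) \: & \leq \: n + \frac{1+\eta_k}{n-k}\binom{n}{k} && (2 \leq k \leq n-1),
\label{eq:slice} \\
D(n,k) \: & \leq \: \frac{8}{n}\binom{n}{k} && (2 \leq k \leq n-2). \label{eq:crudeslice}
\end{align}
\end{corollary}

Lemma~\ref{le:first} finds a separate code in each family $\cF_{a,d}$.
The union of these codes need not be a code, and a few of the families hold a constant
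fraction of all bundles.
So the lemma does not compare $D(n)$ with $Z(n)$ to better than a constant factor.
The next section removes this defect.

\section{The dimension of the set of ultra valuations} \label{sec:main}
We shall mark a small fraction of the bundles in such a way that any two adjacent unmarked
bundles have four marked companions.
The {\em number} of marked bundles will be much larger than $Z(n)$.
But they will form a union of blocks, and by Lemma~\ref{le:block} and
Corollary~\ref{cor:first} their {\em rank} will be smaller than their number by a factor of
order $n$.

Let $r \geq 1$ and $s \geq 4$ be integers, let $G = (\mathbb{Z}/2\mathbb{Z})^r$ and put
$q = |G| = 2^r$.
Assume $t = s q^2 \leq n$ and fix a set $P$ of $t$ items.
Give each $x \in P$ a {\em label} $(h_1(x),h_2(x)) \in G \times G$, using every label exactly
$s$ times.
For a bundle $S$ and $i = 1,2$ put
\[
h_i(S) \: = \: \sum_{x \in S \cap P} h_i(x).
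\]
A bundle $S$ is {\em balanced} if every label is carried by at least two items of $S$ and by at
least two items outside $S$.

\begin{lemma} \label{le:marked}
Assume that at most a fraction $1/q$ of the bundles of $\cD$ are not balanced.
There is a union $\cR \subseteq \cD$ of blocks of $P$, with $|\cR| \leq 3|\cD|/q$, that has the
following property.
For every admissible $v$ there is a code $\cC \subseteq \cD$ such that the only deformation of
$v$ that vanishes on $\cR \cup \cC$ is zero.
In particular
\[
\dim L(v) \: \leq \: |\cC| + \rk_{L(v)}(\cR).
\]
\end{lemma}
\begin{proof}
For $i = 1,2$ choose $c_i \in G$ such that at most a fraction $1/q$ of the bundles of $\cD$
satisfy $h_i(S) = c_i$.
Let $\cR$ consist of the bundles $S \in \cD$ that are not balanced, or satisfy $h_1(S) = c_1$, or
satisfy $h_2(S) = c_2$.
These conditions depend only on $S \cap P$, so $\cR$ is a union of blocks,
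and $|\cR| \leq 3|\cD|/q$.

Let $S, S' \in \cD - \cR$ be adjacent.
The bundle $S \cap S'$ lacks at most one item of $S$, and $S \cup S'$ has at most one item
outside $S$.
Since $S$ is balanced, every label is carried by an item of $S \cap S'$ and by an item outside
$S \cup S'$.
We may therefore choose $a \in P - (S \cup S')$ and $d \in P \cap S \cap S'$ with any labels we
wish.
We prescribe, in this order,
\begin{align*}
h_1(a) & = c_1 + h_1(S \cap S'), & h_2(d) & = c_2 + h_2(S \cup S'), \\
h_1(d) & = c_1 + h_1(S) + h_1(a), & h_2(a) & = c_2 + h_2(S') + h_2(d).
\end{align*}
Every element of $G$ is its own opposite, so these four equations say that
\begin{align*}
h_1((S \cap S')+a) & = c_1, & h_2((S \cup S')-d) & = c_2, \\
h_1(S-d+a) & = c_1, & h_2(S'-d+a) & = c_2.
\end{align*}
Thus the four companions through $a$, $d$ belong to $\cR$.

Let $M$ be the space of deformations of $v$ that vanish on $\cR$, and let $\cC$ be a basis of
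$\cD - \cR$ for $M$.
By Lemma~\ref{le:local}, $\cC$ is a code.
A member of $M$ that vanishes on $\cC$ vanishes everywhere.
\end{proof}

We can now prove the main theorem.
It says that, once the type is known, an ultra valuation is determined by its values on one code
and on a negligible number of other bundles.

\begin{theorem} \label{the:main}
There is an absolute constant $K$ such that, for $n \geq 2$, the following holds with
$e(n) = K\, 2^n n^{-3/2} \sqrt{\log_2 n}$.
For every ultra valuation $v$ on $n$ items there are a code $\cC$ and a family $\cE$ of at most
$e(n)$ bundles such that no other valuation of the type of $v$ agrees with $v$ on $\cC \cup \cE$.
Moreover,
\[
Z(n) \: \leq \: D(n) \: \leq \: Z(n) + e(n) \: = \:
\left( 1 + O\left(\sqrt{\frac{\log n}{n}}\right) \right) Z(n).
\]
\end{theorem}
\begin{proof}
For bounded $n$ we may take $\cE = 2^{\Omega}$ by enlarging $K$, so let $n$ be large.
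Let $r$ be the largest integer such that $4r \cdot 4^r \leq n/2$, and take $s = 4r$.
Then $t \leq n/2$, and we may assume $r \geq 6$.
The maximality of $r$ gives $32(r+1)q^2 > n$.
Since $r+1 \leq \log_2 n$,
\begin{equation} \label{eq:q}
\frac{1}{q} \: \leq \: \sqrt{\frac{32 \log_2 n}{n}}.
\end{equation}

A uniformly random bundle contains at most one, or omits at most one, of the $s$ items with a given
label with probability $2(s+1)2^{-s}$.
The fraction of bundles that are not balanced is therefore at most
\[
q^2 \cdot 2(s+1) 2^{-s} \: = \: \frac{8r+2}{q^2} \: \leq \: \frac{1}{q}.
\]
Let $\cR$ and $\cC$ be given by Lemma~\ref{le:marked}, with $\cD = 2^{\Omega}$.
All blocks have the same size, so $\cR$ consists of at most $3 \cdot 2^t/q$ blocks.
By Lemma~\ref{le:block} and~(\ref{eq:crude}),
\[
\rk_{L(v)}(\cR) \: \leq \: \frac{3 \cdot 2^t}{q} \cdot \frac{10 \cdot 2^{n-t}}{n-t}
\: \leq \: \frac{60 \cdot 2^n}{q n},
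\]
which is at most $e(n)$ by~(\ref{eq:q}), for a suitable $K$.

Let $\cE$ be a basis of $\cR$ for $L(v)$.
A deformation that vanishes on $\cC \cup \cE$ vanishes on $\cC \cup \cR$ and is zero.
Since the difference of two valuations of the type of $v$ lies in $L(v)$, this proves the first
claim.
It also gives $\dim L(v) \leq Z(n) + e(n)$.
The second claim follows from Lemma~\ref{le:dimension}, Theorem~\ref{the:lower} and the lower
bound on $Z(n)$ in~(\ref{eq:codes}).
\end{proof}

In the terms of the remark in~\cite{Lehmann}: the ultra valuations lie in finitely many linear
subspaces of codimension at least $2^n - Z(n) - e(n)$, and they do not lie in finitely many
subspaces of codimension larger than $2^n - Z(n)$.

\section{Substitutes valuations} \label{sec:sub}
A valuation is substitutes iff it is submodular and ultra, see Theorem~10 of~\cite{RGP} and
Theorem~3 of~\cite{Lehmann}.
Although submodularity is a strong economic restriction, it costs no dimension.

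\begin{theorem} \label{the:sub}
The set of substitutes valuations and the set of monotone substitutes valuations both have
dimension $D(n) = (1+o(1))Z(n)$.
Requiring also $v(\emptyset) = 0$ lowers the dimension by one.
\end{theorem}
\begin{proof}
Both sets consist of ultra valuations, so their dimension is at most $D(n)$.
Let $v$ be ultra with $\dim L(v) = D(n)$, and let $g(S) = |S|\,(2n-|S|)$.
The three sums of $g$ in any triad are equal, so $v + \lambda g$ has the type of $v$ for every
$\lambda$.
We have
\[
g(S+x) - g(S) \geq 1, \qquad g(S+x+y) + g(S) - g(S+x) - g(S+y) = -2.
\]
Hence, for $\lambda$ large and all small $f \in L(v)$, the valuation $v + \lambda g + f$ is
monotone, submodular and ultra.
The last claim holds because both sets are invariant under the addition of a constant.
\end{proof}

\section{A single slice} \label{sec:slice}
Taking complements maps triads of the second kind to triads of the second kind, and codes to codes.
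So $D(n,k) = D(n,n-k)$ and $A(n,k) = A(n,n-k)$.

\begin{theorem} \label{the:slice}
Let $k = k(n)$ be such that both $k$ and $n-k$ tend to infinity. Then
\[
D(n,k) \: = \: (1+o(1))\,A(n,k).
\]
If, in addition, $k = o(n)$, then $D(n,k) = (1+o(1))\binom{n}{k}/n$.
\end{theorem}
\begin{proof}
By Theorem~\ref{the:lower} and~(\ref{eq:codes}),
$D(n,k) \geq A(n,k) \geq \binom{n}{k}/n$, so only upper bounds are needed.
We may assume $k \leq n/2$.
Passing to subsequences, we may also assume that $k/n$ tends to a limit $\kappa \in [0,1/2]$.

Suppose $\kappa = 0$.
In~(\ref{eq:slice}) we have $\eta_k \rightarrow 0$ and $n-k = (1-o(1))n$.
The term $n$ is negligible because eventually $\binom{n}{k} \geq \binom{n}{3}$.
Therefore $D(n,k) \leq (1+o(1))\binom{n}{k}/n$, which proves both claims in this case.

Suppose now $\kappa > 0$.
Fix $r$, and then fix $s \geq 4$ so large that
\[
q^2 \cdot 2(s+1)(1-\kappa)^{s-1} \: < \: \frac{1}{q}.
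\]
The number $t = sq^2$ does not depend on $n$.
The intersection with $P$ of a random bundle of size $k$ converges in distribution to a set that
contains each item independently with probability $\kappa$.
Since $\kappa \leq 1/2$, the left side above bounds the probability that such a set is not
balanced.
So, for $n$ large, Lemma~\ref{le:marked} applies to the $k$-slice.

For $n$ large we also have $n \geq 2t$ and $2 \leq k-|X| \leq n-t-2$ for every $X \subseteq P$.
By Lemma~\ref{le:block} and~(\ref{eq:crudeslice}), every block $\cB_X$ has rank at most
$8|\cB_X|/(n-t) \leq 16|\cB_X|/n$.
Hence every admissible $v$ satisfies
\[
\dim L(v) \: \leq \: A(n,k) + \frac{16}{n} \cdot \frac{3}{q}\binom{n}{k}
\: \leq \: \left( 1 + \frac{48}{q} \right) A(n,k).
\]
Since $q = 2^r$ may be taken arbitrarily large, the proof is complete.
\end{proof}

\section{An example for bundles of fixed size} \label{sec:example}
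The assumption of Theorem~\ref{the:slice} cannot be weakened.
When $k$ is fixed, one gains a constant factor over codes by grouping the codewords in larger
sets and giving each of these sets a parameter of its own.

We use two results of design theory.
By Keevash~\cite{Keevash}, for every $k \geq 2$ there is an $m > k$ for which a Steiner system
exists: a family of $k$-subsets of an $m$-set that covers each $(k-1)$-subset exactly once.
It has $\frac{1}{k}\binom{m}{k-1}$ members.
By R\"odl~\cite{Rodl}, for fixed $m > k \geq 2$ there is a family of
$(1-o(1))\binom{n}{k-1}/\binom{m}{k-1}$ subsets of $\Omega$ of size $m$ that covers each
$(k-1)$-subset at most once.

\begin{theorem} \label{the:fixed}
Fix $k \geq 2$ and an $m > k$ for which such a Steiner system exists. Then
\[
\liminf_{n \rightarrow \infty} \frac{D(n,k)}{A(n,k)} \: \geq \:
1 + k \Big/ \binom{m}{k-1} \: > \: 1.
\]
\end{theorem}
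\begin{proof}
Let $\cH$ be R\"odl's family.
Place a Steiner system in each $H \in \cH$, and let $\cS$ be the union of these systems.
Give every $T \in \cH \cup \cS$ a weight $\lambda_T \geq 0$, and define on the $k$-slice
\[
v(S) \: = \: - \sum_{T \in \cH \cup \cS, \ S \subseteq T} \lambda_T .
\]

We check that $v$ is admissible.
Fix $I$ of size $k-2$, and consider the sets $T-I$ for $I \subseteq T \in \cH \cup \cS$.
Those that come from $\cH$ are pairwise disjoint.
Those that come from $\cS$ are pairwise disjoint too, and each is contained in one of the former.
So any two of these sets are nested or disjoint.
Consider the triad on $I$ and $w,x,y,z$.
A set $T-I$ that contains at most one of these four items affects no sum.
One that contains three or four of them lowers the three sums equally.
One that contains exactly two of them lowers only one sum.
Any two sets of this last sort meet $\{w,x,y,z\}$ in equal or in complementary subsets,
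so they lower the same sum.
Thus two of the sums are equal and the third is not larger.

The weights can be recovered from $v$.
Indeed, a $k$-set lies in at most one member of $\cH$, and since $m > k$ every $H \in \cH$ has a
$k$-subset that is not in $\cS$.
The value of this subset gives $\lambda_H$, and the values on $\cS$ then give the other weights.
Therefore
\[
D(n,k) \: \geq \: |\cH| + |\cS| \: = \:
(1-o(1)) \binom{n}{k-1} \left( \frac{1}{k} + 1 \Big/ \binom{m}{k-1} \right),
\]
whereas $A(n,k) \leq \frac{1}{k}\binom{n}{k-1}$ by~(\ref{eq:codes}).
\end{proof}

\begin{corollary} \label{cor:iff}
Let $k = k(n)$ satisfy $1 \leq k \leq n-1$.
Then $D(n,k)/A(n,k)$ tends to $1$ iff both $k$ and $n-k$ tend to infinity.
\end{corollary}
\begin{proof}
The {\em if} part is Theorem~\ref{the:slice}.
If the condition fails, then $k$ or $n-k$ is constant along a subsequence, and by symmetry we may
assume that $k$ is.
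For $k \geq 2$ apply Theorem~\ref{the:fixed}.
For $k = 1$ we have $D(n,1) = n$ and $A(n,1) = 1$.
\end{proof}

For $k = 3$, the Fano plane ($m = 7$) and inequality~(\ref{eq:sum}) of Appendix~\ref{app:sums} give
\[
\left( \frac{4}{21} - o(1) \right) n^2 \: \leq \: D(n,3) \: \leq \:
\left( \frac{1}{4} + o(1) \right) n^2 .
\]
Codes give at most the constant $1/6$, and the upper bound quoted in Section~\ref{sec:intro}
gives the constant $1/2$.

\section{Conclusion and open questions} \label{sec:conclusion}
The simplest way to put many free parameters in an ultra valuation is to lower, independently,
the values of bundles that are pairwise non-adjacent.
We have shown that no other way does better by more than a factor $1+o(1)$,
whether or not complementarities are allowed.
On a single slice the same is true exactly when the bundles and their complements both grow
without bound.

Several questions remain.
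\begin{itemize}
\item Does $n D(n)/2^n$ converge, and to which number in $[1,2]$?
By Theorem~\ref{the:main} this is the same question as for $n Z(n)/2^n$.
\item What is the order of magnitude of $D(n) - Z(n)$?
We do not claim that the error term of Theorem~\ref{the:main} is optimal.
\item What is the asymptotic value of $D(n,k)/n^{k-1}$ for fixed $k \geq 3$?
\item If $\dim L(v) = (1-o(1))Z(n)$, must all but a negligible part of this dimension come from
deformations that change the value of a single bundle?
\end{itemize}

\appendix
\section{The size of codes} \label{app:codes}
We prove~(\ref{eq:codes}).
The lower bounds are those of Varshamov and Tenengolts~\cite{VT} and of Graham and
Sloane~\cite{GS}.
For the upper bounds see~\cite{Klove} and~\cite{Johnson}.

The sums of the items of two adjacent bundles differ by a non-zero integer of absolute value at most
$n$, and at most $n-1$ if the bundles have the same size.
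So the residue of this sum modulo $n+1$ splits $2^{\Omega}$ into $n+1$ codes, and its residue
modulo $n$ splits the $k$-slice into $n$ codes.

For a bundle $S$, consider the family made of $S$ and the bundles $S-x$, $x \in S$.
The families of two distinct words of a code are disjoint.
Give every bundle $T$ the weight $1/(|T|+1)$.
Each family has weight at least $1$, and the total weight is
$\sum_j \binom{n}{j}/(j+1) = (2^{n+1}-1)/(n+1)$.
This bounds $Z(n)$.
For a code in the $k$-slice, each word has $k$ subsets of size $k-1$ and no such subset is shared,
so $k\,A(n,k) \leq \binom{n}{k-1}$.

\section{Proof of Corollary~\ref{cor:first}} \label{app:sums}
For $1 \leq i \leq n-1$ there are $i$ pairs $a<d$ with $d-a = n-i$, and $(i+1)(n-i) \geq n$.
By Lemma~\ref{le:first} and~(\ref{eq:codes}),
\[
D(n) \: \leq \: n+1 + \sum_{i=1}^{n-1} i \, \frac{2^{n-i}}{n-i}
\: \leq \: n+1 + \frac{2^n}{n} \sum_{i \geq 1} \frac{i(i+1)}{2^i}
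\: = \: n+1 + \frac{8 \cdot 2^n}{n}.
\]
Since $n(n+1) \leq 2^{n+1}$, this gives~(\ref{eq:crude}).

For the $k$-slice put $l = n-k \geq 1$, and group the terms of Lemma~\ref{le:first} according to
$j = k-a$, where $0 \leq j \leq k-1$.
For a given $j$, the number $m = d-a-1$ ranges from $0$ to $l+j-1$.
The terms with $j = 0$ contribute $l$.
For $j \geq 1$ they contribute, by~(\ref{eq:codes}), at most
\[
\frac{1}{j} \sum_{m=0}^{l+j-1} \binom{m}{j-1} \: = \: \frac{1}{j}\binom{l+j}{j}.
\]
Therefore
\begin{equation} \label{eq:sum}
D(n,k) \: \leq \: 1 + l + \sum_{j=1}^{k-1} \frac{1}{j}\binom{l+j}{j}
\: = \: 1 + l + \frac{1}{l} \sum_{j=1}^{k-1} \left( 1 + \frac{1}{j} \right) b_j ,
\end{equation}
where $b_j = \binom{l+j}{j+1}$.
The sequence $b_j$ is non-decreasing and $1/j$ is decreasing, so Chebyshev's sum inequality gives
$\sum_j b_j/j \leq \eta_k \sum_j b_j$.
Moreover
\[
\sum_{j=1}^{k-1} b_j \: \leq \: \sum_{i=0}^{k} \binom{l+i-1}{i} \: = \: \binom{n}{k}.
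\]
This proves~(\ref{eq:slice}).

For~(\ref{eq:crudeslice}) we may assume, by taking complements, that $2 \leq k \leq n/2$.
Then $\eta_k \leq 1$ and $n-k \geq n/2$, so the second term of~(\ref{eq:slice}) is at most
$\frac{4}{n}\binom{n}{k}$.
So is the first, because $\binom{n}{k} \geq \binom{n}{2} \geq n^2/4$.

\end{document}
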